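# Locked Variances in Neural Networks: What Survives at Finite Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolinski and Arbel exhibited an increasing, log-periodic activation function whose variance map has infinitely many stable fixed points for a well-chosen weight variance. We ask how fast the pre-activations of this network grow with depth, for every weight variance and every width. At infinite width, the growth rate is a devil's staircase: it locks, on a whole interval of weight variances, at every rational multiple of the period. At any finite width $n$, it is strictly increasing, so exactly one weight variance avoids exponential growth or decay. Our main result is that the largest gap between the two curves has exact order $n^{-1/3}$, instead of the usual $1/n$. The upper bound comes from an inequality for noisy circle diffeomorphisms that needs no Diophantine condition. The lower bound comes from an explicit limiting profile at the ends of the interval on which the fixed points exist.

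## Notations and vocabulary

Vectors and matrices are in bold. The variable $G$ is standard Gaussian, and $\chi_k$ is the norm of a standard Gaussian vector of $\mathbb R^k$. We write $F^j$ for the $j$-th iterate of $F$ and $DF^j$ for its derivative. A *lift* of period $T$ is an increasing homeomorphism of $\mathbb R$ such that $F(s+T)=F(s)+T$. A *plateau* of a monotone function is a level set of positive length. Unless otherwise stated, the constants $c,C>0$ depend only on the activation function, and $u\asymp v$ means $cv\le u\le Cv$.

## 1 Introduction

Fix an input $\mathbf x\in\mathbb R^{n_0}\setminus\{0\}$ and propagate it through a network of width $n$ without biases:

$$
\mathbf Z^1=\frac{1}{\sqrt{n_0}}\mathbf W^0\mathbf x,\qquad \mathbf Z^{l+1}=\frac1{\sqrt n}\mathbf W^l\varphi(\mathbf Z^l).
$$

The weights are independent $\mathcal N(0,\sigma_w^2)$ variables. The activation function is the one of Wolinski and Arbel (2025, Section 3.3):

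$$
\varphi(z)=z\exp\Big(\frac\delta\omega\sin(\omega\ln|z|)\Big),\qquad \delta\in(0,1],\quad\omega>0.
$$

We study the exponential rate at which $\|\mathbf Z^l\|$ grows or decays with $l$.

**Variance propagation.** At infinite width, the variance of the pre-activations obeys $v^{l+1}=\mathcal V(v^l)$, where $\mathcal V(v)=\sigma_w^2\,\mathbb E\,\varphi(\sqrt v\,G)^2$ (Poole et al., 2016). Wolinski and Arbel designed $\varphi$ to show that a monotone activation function can have many stable variances. Their Proposition 2 gives a value of $\sigma_w$ for which there are infinitely many.

**Finite-width corrections.** At fixed depth, corrections to the infinite-width limit are of order $1/n$ (Hanin, 2024; Favaro et al., 2023). The same order appears in the shift of the Edge of Chaos computed by Caesar (2026). At fixed width and large depth, growth rates are known for linear networks (Cohen and Newman, 1984) and for leaky ReLU networks, where Kogler et al. (2026) use them to choose $\sigma_w$. These activation functions are homogeneous, so the logarithm of the scale is a random walk and the correction is again $O(1/n)$. Our $\varphi$ commutes only with a discrete group of positive dilations, and the increments are dependent.

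**Circle maps.** Locking of the rotation number goes back to Arnold (1961). We use the theory of Denjoy, Herman (1979) and Yoccoz (1984). Noise of size $\varepsilon$ near a single tangency is known to produce a speed of order $\varepsilon^{2/3}$ (Eckmann et al., 1981; Hirsch et al., 1982). The same scaling occurs at the band edges of random Schrödinger operators (Derrida and Gardner, 1984), where it was proved by Sadel and Schulz-Baldes (2007).

A bound valid for all parameters must handle infinitely many tangencies at once, together with all irrational rotation numbers. The best such bound we can extract from earlier work is $n^{-1/4}$ up to logarithms. It follows by treating the noise as a change of parameter and using the $1/2$-Hölder continuity of the rotation number (Graczyk, 1991).

**Motivation.** A stable fixed point persists when $\sigma_w$ changes slightly. The infinite-width theory therefore suggests that $\varphi$, unlike a homogeneous activation function, needs no exact tuning of $\sigma_w$. We ask whether this holds in an actual network, and how wrong the infinite-width growth rate can be.

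**Contributions.** For all $\delta\in(0,1]$ and $\omega>0$:

- we prove that the infinite-width growth rate has a plateau at every rational multiple of $2\pi/\omega$ (Theorem 1);
- we show that the finite-width growth rate has no plateau, although it is exponentially close to each plateau in its interior (Proposition 3);
- we compute its profile at the ends of the zero plateau (Proposition 4);
- we prove that the uniform distance between the two growth rates has exact order $n^{-1/3}$ (Theorem 2), using a general inequality for noisy circle diffeomorphisms (Proposition 5).

**Summary of the paper.** Section 2 reduces the network to a composition of random circle maps. Section 3 treats infinite width and Section 4 finite width. Section 5 discusses the results. The longer proofs are in the appendices.

## 2 A common framework for all widths

**Logarithmic scale.** Set

$$
a=\ln\sigma_w,\qquad T=2\pi/\omega,\qquad \kappa=2\delta/\omega,\qquad b(s)=e^{\kappa\sin\omega s}.
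$$

Then $\varphi(z)^2=z^2b(\ln|z|)$. Given the preceding layers, $\mathbf Z^l$ is an isotropic centered Gaussian vector. Hence $\mathbf Z^l=e^{S_l}\mathbf G^l$, where the $\mathbf G^l$ are independent standard Gaussian vectors, $S_1=a+\ln(\|\mathbf x\|/\sqrt{n_0})$, and

$$
S_{l+1}=A_l(S_l),\qquad A_l(s)=a+\frac12\ln\Big(\frac1n\sum_{j=1}^n\varphi(e^sG^l_j)^2\Big).
$$

In the same coordinate, the variance map becomes

$$
F_a(s)=\tfrac12\ln\mathcal V(e^{2s})=s+a+\tfrac12\ln f(s),
$$

$$
f(s)=\mathbb E\big[G^2b(s+\ln|G|)\big]=\mathbb E\,b(s+\ln\chi_3).
$$

The ratio $z\varphi'(z)/\varphi(z)=1+\delta\cos(\omega\ln|z|)$ lies in $[0,2]$ and is positive almost everywhere. So $A_l$ and $F_a$ are lifts of period $T$, and $F_a'$ is positive and independent of $a$.

The function $f$ is entire. Since $\mathbb E\chi_3^{it}=2^{it/2}\Gamma(\frac{3+it}2)/\Gamma(\frac32)$, its Fourier coefficients satisfy

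$$
|\hat f_k|=I_k(\kappa)\sqrt{\frac{1+k^2\omega^2}{\cosh(\pi k\omega/2)}},\qquad k\ge0, \tag{1}
$$

where $I_k$ is the modified Bessel function.

**Lemma 1 (Finite width as noise).** *Let $\xi=A_1(s)-F_a(s)$, and define the smooth positive function $\tau(s)=\operatorname{Var}(G^2b(s+\ln|G|))/(4f(s)^2)$. Uniformly in $s,a,n$ and $\eta\in(0,1]$,*

$$
|\mathbb E\xi|\le \frac Cn,\qquad \mathbb E\xi^2=\frac{\tau(s)}n+O(n^{-3/2}),\qquad \mathbb E|\xi|^3\le Cn^{-3/2},\qquad \mathbb P(|\xi|>\eta)\le2e^{-c\eta^2n}.
$$

*Proof.* We have $\xi=\frac12\ln Y$, where $Y$ is an average of $n$ i.i.d. uniformly sub-exponential variables of mean $1$ and variance $4\tau(s)$. Bernstein's inequality gives the last bound, as well as $\|Y-1\|_p\le C_pn^{-1/2}$.

Since $Y\asymp\|\mathbf G^1\|^2/n$, Jensen's inequality gives $\mathbb EY^{-1/4}\le C$. Thus each moment of $\ln Y$ is uniformly bounded. The inequality

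$$
|\ln Y-(Y-1)|\le C(Y-1)^2(1+|\ln Y|)
$$

now yields $\|\xi-(Y-1)/2\|_3\le C/n$, and the first three bounds follow. ∎

**Proposition 1 (Growth rates).** *The limits*

$$
\lambda_n(a)=\lim_{l\to\infty}\frac{\ln\|\mathbf Z^l\|}{l}\quad\text{(almost surely)},\qquad \lambda_\infty(a)=\lim_{l\to\infty}\frac{\ln v^l}{2l}
$$

*exist, are deterministic, and do not depend on the input. They are continuous and non-decreasing in $a$, and equal to $a+O(1)$. Moreover, for all $s$ and $L$,*

$$
|\mathbb E\,A_L\circ\dots\circ A_1(s)-s-L\lambda_n(a)|\le T,\qquad |F_a^L(s)-s-L\lambda_\infty(a)|\le T. \tag{2}
$$

*Proof.* This is the usual construction of a random rotation number (see Li and Lu, 2008). The periodic function $A_L\circ\dots\circ A_1-\mathrm{Id}$ has oscillation at most $T$. Its maximum is subadditive in $L$ and its minimum is superadditive. Kingman's theorem gives the limit of $S_l/l$, and $L\lambda_n$ lies between the expected minimum and the expected maximum. This proves (2). Also, $l^{-1}\ln\|\mathbf G^l\|\to0$ almost surely.

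By (2), $\lambda_n$ is a uniform limit of continuous non-decreasing functions of $a$. The case $L=1$ gives $\lambda_n=a+O(1)$. The same argument applies to $F_a$. ∎

## 3 Propagating the variance at infinite width

We first locate all the weight variances for which $\mathcal V$ has nonzero fixed points. We then show that they form one step of a staircase.

### 3.1 The zero plateau

Set $a_-=-\frac12\ln\max f$ and $a_+=-\frac12\ln\min f$.

**Proposition 2.** *The derivative $f'$ has exactly two zeros per period, both simple. We have $\lambda_\infty^{-1}(0)=[a_-,a_+]$. For $a_-<a<a_+$, the map $F_a$ has exactly one stable and one unstable fixed point per period.*

*Proof.* Let $f_k(s)=\mathbb E\,b(s+\ln\chi_k)$. It is analytic, and it is nonconstant because $\Gamma$ has no zeros. The density of $\ln\chi_k$ is proportional to $\exp(ku-e^{2u}/2)$. Integration by parts gives $f_k'=k(f_{k+2}-f_k)$, so

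$$
(e^{ks}f_k')'=k\,e^{ks}f_{k+2}'.
$$

By Rolle's theorem, $f_{k+2}'$ has at least as many zeros per period as $f_k'$, counted with multiplicity.

As $k\to\infty$, $f_k'(\cdot-\frac12\ln k)$ converges in $\mathcal C^1$ to $b'$, which has two simple zeros per period. Thus $f'=f_3'$ has at most two zeros with multiplicity. The maximum and the minimum of $f$ provide two.

Finally, $\lambda_\infty(a)=0$ if and only if $F_a$ has a fixed point, that is, $f$ takes the value $e^{-2a}$. Stability follows from $F_a'=1+f'/(2f)>0$. ∎

**Remark 1.** For $\delta=0.99$ and $\omega=6$, Equation (1) gives approximately $0.974\le\sigma_w\le0.999$ for this plateau. The value $0.987$ used by Wolinski and Arbel lies near its middle.

### 3.2 A plateau at every rational rate

**Theorem 1.** *The level set $\lambda_\infty^{-1}(\rho T)$ is an interval of positive length if $\rho$ is rational, and a single point if $\rho$ is irrational.*

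The plateaus are therefore dense. The difficulty is to exclude that some iterate of $F_a$ is a translation. The classical argument for Arnold's family uses that the map is entire, whereas $F_a$ has logarithmic branch points. Appendix A gives a proof that uses these branch points.

## 4 Propagating the variance at finite width

We examine the interior of the plateaus, then the ends of the zero plateau, and finally all weight variances together.

### 4.1 Do the plateaus survive?

**Proposition 3.**

1. *For each $n\ge1$ there is $c_n>0$ such that $\lambda_n(a+\eta)-\lambda_n(a)\ge c_n\eta$ for all $a$ and all $\eta>0$. In particular, $\lambda_n$ has exactly one zero.*
2. *If $[a-\eta,a+\eta]$ lies in a plateau of $\lambda_\infty$ and $0<\eta\le1$, then $|\lambda_n(a)-\lambda_\infty(a)|\le Ce^{-c\eta^2n}$.*

*Proof.* (1) Given the direction of $\mathbf G^1$, the variable $A_1(s)$ is the image of $s+\ln\chi_n$ by a $2$-Lipschitz lift. Hence, uniformly in $s$ and $a$, its law modulo $T$ dominates $c_n$ times the uniform law. Define

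$$
H_L(s)=\frac1L\sum_{l=0}^{L-1}\mathbb E\,A_l\circ\dots\circ A_1(s).
$$

The function $H_L(\cdot+\eta)-H_L$ is nonnegative and periodic, with mean $\eta$. Together with (2), this gives

$$
\mathbb E\,H_L(A_1(s)+\eta)-H_L(s)\ge\lambda_n(a)-T/L+c_n\eta.
$$

Average this inequality along the chain with parameter $a+\eta$, use that $H_L-\mathrm{Id}$ is bounded, and let $L\to\infty$.

(2) Put $\xi_l=S_{l+1}-F_a(S_l)$ and $N_l=\lceil|\xi_l|/T\rceil\mathbf 1_{|\xi_l|>\eta}$. Then $S_{l+1}\le F_{a+\eta}(S_l)+TN_l$. Since $F_{a+\eta}$ is a lift,

$$
S_{L+1}\le F_{a+\eta}^L(S_1)+T\sum_{l\le L}N_l.
$$

Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb EN_l\le Ce^{-c\eta^2n}$. This proves the upper bound. The lower bound uses $F_{a-\eta}$ in the same way. ∎

### 4.2 Behavior at the ends of the zero plateau

Let $s_+$ minimize $f$ and let $s_-$ maximize it. Set $\tau_\pm=\tau(s_\pm)$ and $\beta_\pm=|f''(s_\pm)|/(4f(s_\pm))$. By Proposition 2, $\beta_\pm>0$. Define

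$$
\Theta_\pm(\alpha)=\sqrt{\frac{2\pi}{\beta_\pm\tau_\pm}}\int_0^\infty\exp\Big(-\frac{2\alpha t}{\tau_\pm}-\frac{\beta_\pm t^3}{6\tau_\pm}\Big)\frac{\mathrm dt}{\sqrt t}.
$$

This is the mean passage time of a diffusion with quadratic drift, an integral that goes back to Frisch and Lloyd (1960).

**Proposition 4.** *For each fixed $\alpha\in\mathbb R$, as $n\to\infty$,*

$$
\lambda_n\big(a_\pm\pm\alpha n^{-2/3}\big)=\pm\frac{T}{\Theta_\pm(\alpha)}\,n^{-1/3}+O(n^{-1/2}).
$$

Appendix B contains the proof. In particular, the zero of $\lambda_n$ lies in $(a_-,a_+)$ for large $n$.

### 4.3 Obtaining a bound for all weight variances

The next inequality concerns general circle diffeomorphisms. Its constant does not depend on the arithmetic of the rotation number.

**Proposition 5.** *Let $F$ be a $\mathcal C^3$ lift of period $1$ with $F'>0$, such that the first two derivatives of $\ln F'$ are bounded by $K$. Assume that $\rho=\lim F^l(0)/l$ is irrational. Let $(X_l)$ be adapted to a filtration $(\mathcal F_l)$, with $X_0$ constant, and suppose that $\xi_l=X_{l+1}-F(X_l)$ satisfies*

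$$
|\mathbb E[\xi_l\mid\mathcal F_l]|\le\varepsilon^2,\qquad \mathbb E[\xi_l^2\mid\mathcal F_l]\le\varepsilon^2.
$$

*If $\mathbb EX_l/l\to\lambda$, then the denominators $q\le q'$ of any two consecutive continued-fraction convergents of $\rho$ satisfy*

$$
|\lambda-\rho|\le C_K\Big(\frac1{q'^2}+\varepsilon^2q^2q'^2\Big).
$$

Appendix C contains the proof. We can now prove our main result.

**Theorem 2.** *There are $c,C>0$, depending only on $\delta$ and $\omega$, such that for every $n\ge1$,*

$$
c\,n^{-1/3}\le\sup_{a\in\mathbb R}|\lambda_n(a)-\lambda_\infty(a)|\le C\,n^{-1/3}.
$$

*Proof.* For each $n$, the supremum is finite by Proposition 1 and positive by Propositions 2 and 3. We may thus assume that $n$ is large. The lower bound is Proposition 4 with $\alpha=0$.

For the upper bound, let $N=n^{1/3}\ge4$. Call an irrational number *good* if it has consecutive convergent denominators $q\le q'$ with

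$$
q'\ge\sqrt N/2\qquad\text{and}\qquad qq'\le2N.
$$

Apply Proposition 5 to $S_l/T$, with $\varepsilon^2=C/N^3$ and $K$ independent of $a$. It gives

$$
|\lambda_n(a)-\lambda_\infty(a)|\le C/N\quad\text{whenever }\lambda_\infty(a)/T\text{ is good.} \tag{3}
$$

Every irrational $\rho$ is within $2/N$ of a good number. To see this, let $p_k/q_k$ be its convergents, and choose $k$ with $q_k\le\sqrt N/2<q_{k+1}$. If $\rho$ is not good, then $|\rho-p_k/q_k|<1/(2N)$. Replace its $(k+1)$-th partial quotient by the least $j$ for which $q'=jq_k+q_{k-1}$ satisfies $q_kq'\ge N$. Then $q_kq'\le N+q_k^2\le2N$ and $q'\ge2\sqrt N$. The new number is good and lies within $1/N$ of $p_k/q_k$.

Now take any $a$. Choose good numbers $\rho_1<\lambda_\infty(a)/T<\rho_2$ with $\rho_2-\rho_1\le10/N$. By Proposition 1, there are $a_1<a<a_2$ with $\lambda_\infty(a_i)=\rho_iT$. Monotonicity of $\lambda_n$ and (3) give

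$$
\rho_1T-C/N\le\lambda_n(a_1)\le\lambda_n(a)\le\lambda_n(a_2)\le\rho_2T+C/N.\qquad∎
$$

**Remark 2.** If $\lambda_\infty(a)/T$ is Diophantine, there is a smooth lift $h$ with $h\circ F_a=h+\lambda_\infty(a)$ (Yoccoz, 1984). A Taylor expansion of $h(S_{l+1})$ and Lemma 1 then give an error $O(1/n)$, with a constant depending on $a$. Theorem 2 shows that this constant cannot be uniform.

## 5 Discussion

**Up to what depth is the variance map reliable?** Start it at $v^1=e^{2S_1}$. Equation (2) and Theorem 2 give, for every input, weight variance, width and depth,

$$
\Big|\mathbb ES_{L+1}-\tfrac12\ln v^{L+1}\Big|\le2T+CLn^{-1/3}.
$$

At $a=a_\pm$ and for large $n$, the left-hand side is at least $cLn^{-1/3}-2T$. So the variance map predicts the geometric mean of the scale within a constant factor up to depths of order $n^{1/3}$, and in general no further. For a linear network, the corresponding depth is of order $n$.

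**Other activation functions.** The upper bound in Theorem 2 uses only that $\varphi$ is non-decreasing, vanishes only at $0$, and satisfies $\varphi(e^Tz)=e^T\varphi(z)$. Indeed, Gaussian averaging makes $F_a$ smooth, and $F_a'$ has the sign of $\operatorname{Cov}(\varphi(e^sG)^2,G^2)>0$. The bound thus covers a leaky ReLU rounded to a floating-point format with unbounded exponent, for which $T=\ln2$.

**Remaining questions.** We used Gaussian weights to obtain a scalar monotone recursion, and we do not treat other weight distributions. We also do not determine the limit of the zero of $\lambda_n$ as $n\to\infty$.

**Are the stable variances real?** They are metastable. Inside the zero plateau, the drift per layer is exponentially small in the width. At each fixed width, however, every weight variance except one makes the pre-activations explode or vanish exponentially, almost surely.

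## Appendix A. Proof that every rational rate is locked

**Lemma 2.** *The entire function $f$ has a zero.*

*Proof.* Otherwise $\ln f$ is entire and $T$-periodic, say $\ln f(s)=\sum_kc_ke^{ik\omega s}$ with $c_{-k}=\bar c_k$. On the line $\operatorname{Im}s=y$, its real part has mean $c_0$ and is at most $\kappa\cosh\omega y$. The $L^1$ norm of this real part over a period is therefore $O(e^{\omega|y|})$. Its Fourier coefficients are $c_k\cosh(k\omega y)$, so $c_k=0$ for $|k|\ge2$.

Thus $f(s)=C\exp(\kappa'\sin(\omega s+\theta))$, with $\kappa'>0$ since $f$ is nonconstant. Hence $|\hat f_k|=CI_k(\kappa')$. Using (1) and $I_k(t)\sim(t/2)^k/k!$, we obtain

$$
\sqrt2\,\omega k\,e^{-\pi\omega k/4}\sim C(\kappa'/\kappa)^k\qquad(k\to\infty),
$$

which is impossible. ∎

**Lemma 3.** *For all $a\in\mathbb R$, $p\in\mathbb Z$ and $q\ge1$, we have $F_a^q\neq\mathrm{Id}+pT$.*

*Proof.* Write $F=F_a$ and suppose that $F^q=\mathrm{Id}+pT$. Set $g(w)=e^{2a+2w}f(w)$, so that $e^{2F^{j+1}}=g\circ F^j$. The maps $F,\dots,F^q$ extend holomorphically to a strip $\Sigma$ around $\mathbb R$. We call these extensions the *principal branches*. They commute with translation by $T$.

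Let $E$ be the set of points $w_0\in\mathbb C$ for which there is a finite sequence $w_0,\dots,w_j$, with $j\ge0$, such that $e^{2w_{i+1}}=g(w_i)$ for $i<j$ and $g(w_j)=0$. This set is countable and invariant under translation by $T$. By taking successive logarithms, each $F^j$ continues analytically along every path that starts in $\Sigma$ and avoids $E$. Removing $E$ from a convex open set leaves it path-connected.

*Step 1: a bounded branch of $F^{q-1}$.* By Lemma 2, $g$ has a zero $z_0$, of some multiplicity $d$. Near $z_0$, write $g=u^d$, where $u$ is a holomorphic coordinate vanishing at $z_0$. Choose a half-plane $\Pi=\{\operatorname{Re}w<-R\}$ on which $e^{2w/d}$ stays in a disc centered at $0$ where $u^{-1}$ is holomorphic and bounded.

Take a path avoiding $E$ from a point close to $\mathbb R$ to a point close to $z_0$. Let $\gamma$ be its image under the continuation of $F$. Then $\gamma$ avoids $E$, starts in $\Sigma$ and ends in $\Pi$. The identity $F^{q-1}\circ F=\mathrm{Id}+pT$ persists under continuation. So the continuation of $F^{q-1}$ along $\gamma$ is a germ of

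$$
B(w)=pT+u^{-1}(\zeta e^{2w/d}),\qquad\text{for some }\zeta\text{ with }\zeta^d=1.
$$

The function $B$ is single-valued and bounded on $\Pi$.

*Step 2: returning to the principal branches inside $\Pi$.* We claim that, for $0\le j\le q-1$, the path $\gamma$ can be prolonged inside $\Pi\setminus E$ to a path $\gamma_j$ that ends in $\Sigma$, and along which $F,\dots,F^j$ return to their principal branches.

For $j=0$, any prolongation to $\Sigma$ will do. Suppose that $\gamma_j$ is built, with endpoint $w^*$. Along it, $F^{j+1}$ returns to its principal branch plus $i\pi k$, for some integer $k$. Choose an integer $N\ge0$ such that $\gamma_j-NT\subset\Pi$, and move from $w^*$ to $w^*-NT$ inside $(\Sigma\cap\Pi)\setminus E$. The first $j$ germs remain principal, and the next one remains principal plus $i\pi k$.

By translation invariance, these are exactly the germs obtained by continuing the principal branches along $\gamma_j-NT$. Following that path backwards therefore makes all $j+1$ germs principal. This defines $\gamma_{j+1}$.

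*Step 3.* Along $\gamma_{q-1}$, the continuation of $F^{q-1}$ is both $B$ and the principal branch. So these two functions agree on $\Sigma\cap\Pi$. But the principal branch tends to $-\infty$ along the negative real axis, while $B$ is bounded. ∎

*Proof of Theorem 1.* We use two standard facts (Katok and Hasselblatt, 1995, Section 11.1). In a strictly increasing family of lifts, each irrational rotation number occurs at most once. Also, $\lambda_\infty(a)=pT/q$ if and only if $F_a^q-\mathrm{Id}-pT$ has a zero.

By Proposition 1, all level sets are nonempty intervals, which settles the irrational case. If $\lambda_\infty(a)=pT/q$, then $F_a^q-\mathrm{Id}-pT$ has a zero and, by Lemma 3, a nonzero value. This function is continuous and strictly increasing in $a$. It therefore takes both signs for all parameters close enough to $a$ on one side, and these parameters belong to the same level set. ∎

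## Appendix B. Proof of Proposition 4

We treat $a_+$; the other case follows by reflection. We drop the subscripts, translate $s_+$ to $0$, and write $\langle s\rangle$ for the distance from $s$ to $T\mathbb Z$. Constants may depend on $\alpha$. Set $\eta=n^{-1/3}$ and $F=F_{a_++\alpha\eta^2}$. By Proposition 2,

$$
F(s)-s=\alpha\eta^2+d(s),\qquad d(s)\asymp\langle s\rangle^2,\qquad d(s)=\beta s^2+O(|s|^3)\text{ near }0. \tag{4}
$$

**A test function.** The function

$$
u(y)=\frac2\tau\int_0^\infty\exp\Big(-\frac{2t}\tau\Big[\alpha+\beta\Big(y-\frac t2\Big)^2+\frac{\beta t^2}{12}\Big]\Big)\,\mathrm dt
$$

solves $\frac\tau2u'+(\alpha+\beta y^2)u=1$. Integrating first in $y$ gives $\int u=\Theta(\alpha)$. Since $(y-t/2)^2+t^2/12\ge c(y^2+t^2)$, differentiation under the integral gives $|u^{(j)}(y)|\le C(1+|y|)^{-2-j}$ for $j=0,1,2$.

Take a smooth cutoff $\psi$ supported in $(-T/2,T/2)$ and equal to $1$ near $0$. Let $H$ be a primitive of the $T$-periodic extension of $\eta^{-1}u(s/\eta)\psi(s)$. With $\ell=\eta+\langle s\rangle$,

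$$
H(s+T)-H(s)=\Theta(\alpha)+O(\eta),\qquad |H^{(j)}(s)|\le C\eta\,\ell^{-1-j}\quad(j=1,2,3). \tag{5}
$$

**Its mean increment.** We claim that, uniformly in $s$,

$$
\mathbb E\,H(A_1(s))-H(s)=\eta+O\big(\eta\langle s\rangle+\eta^{3/2}\big). \tag{6}
$$

Taylor's formula at $F(s)$, Lemma 1 and (5) give

$$
\mathbb E\,H(A_1(s))=H(F(s))+\tfrac12\eta^3\tau(s)H''(F(s))+O(\eta^{3/2}).
$$

Fix a small $s_0>0$. If $|s|\le s_0$ and $n$ is large, then $|F(s)-s|\le C\ell^2\le\ell/2$. Hence, by (4) and (5),

$$
H(F(s))-H(s)=(\alpha\eta^2+\beta s^2)H'(s)+O(\eta\ell),
$$

$$
\eta^3\tau(s)H''(F(s))=\eta^3\tau H''(s)+O(\eta^2).
$$

The differential equation for $u$ now gives (6).

If $\langle s\rangle>s_0$, the segment from $s$ to $F(s)$ stays at distance at least $c$ from $T\mathbb Z$ for large $n$, because $F_{a_+}$ is a lift fixing these points. The whole increment is then $O(\eta)$, so (6) holds again.

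**Averaging.** Let $D=\limsup_L\frac1L\sum_{l\le L}\mathbb E\langle S_l\rangle$. Summing (6) along the chain gives

$$
\frac{\Theta(\alpha)+O(\eta)}T\,\lambda_n=\eta+O(\eta D+\eta^{3/2}). \tag{7}
$$

In particular, $\lambda_n=O(\eta)$. Averaging $S_{l+1}-S_l$ and using (4), Lemma 1 and Jensen's inequality gives $D^2\le C(|\lambda_n|+\eta^2)\le C\eta$. Substituting this into (7) completes the proof. ∎

## Appendix C. Proof of Proposition 5

In this appendix, all constants depend only on $K$.

### C.1 Classical estimates

Let $p_k/q_k$ be the convergents of $\rho$, with $(p_{-1},q_{-1})=(1,0)$ and $q_0=1$. Set

$$
\Delta_k=|q_k\rho-p_k|,\qquad R_k=F^{q_k}-p_k=\mathrm{Id}+(-1)^km_k,\qquad M_k=\max m_k.
$$

The functions $m_k$ are positive and periodic, and $m_{-1}=1$. The sequence $(\Delta_k)$ decreases, with $\Delta_k\asymp1/q_{k+1}$ and $\Delta_{k+1}<\Delta_{k-1}/2$.

We use three classical facts (Herman, 1979):

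- *Denjoy's theorem:* there is a lift $h$ with $h\circ F=h+\rho$.
- *Denjoy's inequality:* $|\ln R_k'|$ is at most the total variation of $\ln F'$ over a period, hence at most $K$.
- The points $j\rho$, $0\le j<q_{k+1}$, cut $\mathbb R/\mathbb Z$ into arcs with lengths between $\Delta_k$ and $2\Delta_k$.

If $y$ lies between $x$ and $R_kx$, then $m_k(y)=|R_ky-R_kx|+|R_kx-y|\asymp m_k(x)$. Therefore

$$
|m_k'|\le C,\qquad m_k(y)\asymp m_k(x)\ \text{ if }|h(y)-h(x)|\le\Delta_k,\qquad \int_0^1\frac{\mathrm dx}{m_k}\asymp q_{k+1}. \tag{8}
$$

The last estimate holds because the integral of $1/m_k$ over each step of $R_k$ is of order $1$.

The first $q_{k+1}$ images of the interval between $x$ and $R_kx$ have disjoint interiors modulo $1$. Thus $\sum_{j<q_{k+1}}m_k(F^jx)\le1$, and $\ln DF^j$ varies by at most $K$ on that interval for $j\le q_{k+1}$.

Write $\Phi_j=\ln DF^j$. The Schwarzian derivative $\mathsf SF^j=\Phi_j''-\frac12\Phi_j'^2$ equals $\sum_{i<j}(\mathsf SF\circ F^i)(DF^i)^2$, and $|\Phi_j'|\le K\sum_{i<j}DF^i$. So, for $0\le j\le q_{k+1}$,

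$$
DF^j(x)\asymp\frac{m_k(F^jx)}{m_k(x)},\qquad |\Phi_j'(x)|\le\frac C{m_k(x)},\qquad |\mathsf SF^j(x)|\le\frac{CM_k}{m_k(x)^2}. \tag{9}
$$

The next lemma is due to Yoccoz (1984). We include the argument to show that it is uniform in $\rho$.

**Lemma 4.** *We have $\|m_k'\|_\infty\le CM_k^{1/2}\le Ce^{-ck}$.*

*Proof.* Since $2\Delta_{k+1}<\Delta_{k-1}$, one step of $R_{k-1}$ contains two steps of $R_{k+1}$. Hence $m_{k-1}\ge(1+e^{-K})m_{k+1}$, and $M_k$ decays geometrically.

Let $z$ minimize $m_k$, so that $R_k'(z)=1$. At a maximum of $|\Phi_j'|$ we have $\Phi_j''=0$. Thus (9) gives

$$
\|\Phi_j'\|_\infty\le CM_k^{1/2}/m_k(z),\qquad j\le q_{k+1}.
$$

Every $x$ equals $F^iy$ modulo $1$ for some $0\le i<q_{k+1}$ and some $y$ with $|h(y)-h(z)|\le\Delta_k$. Since $R_k$ commutes with $F^i$,

$$
\ln R_k'(x)=[\Phi_{q_k}(y)-\Phi_{q_k}(z)]+[\Phi_i(R_ky)-\Phi_i(y)].
$$

By (8), $|y-z|+|R_ky-y|\le Cm_k(z)$. Both brackets are therefore $O(M_k^{1/2})$. ∎

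### C.2 How small can a return be?

For $k\ge0$, set $r_k=m_k/m_{k-1}$ and $t_k=\Delta_k/\Delta_{k-1}\asymp q_k/q_{k+1}$. The quadratic lower bound below is in the spirit of Yoccoz's almost parabolic lemma (see de Faria and de Melo, 1999).

**Lemma 5.** *For all $k\ge0$,*

$$
ct_k^2\le r_k\le C,\qquad |m_k'|\le C\sqrt{r_k},\qquad |m_k''|\le\frac C{m_{k-1}},\qquad m_{k-1}\ge c\,q_k^{-5/2}.
$$

*Proof.* Write $m=m_k$ and $w=m_{k-1}$. The point $R_kx$ lies between $x$ and $R_{k-1}^{-1}x$, so $m\le Cw$. Equation (9) at level $k-1$, with $j=q_k$, gives $|m''|\le C/w$.

Fix $x$ and let $\varrho=c_0\sqrt{m(x)w(x)}$, with $c_0$ small. Then $J=[x-\varrho,x+\varrho]$ lies between $R_{k-1}x$ and $R_{k-1}^{-1}x$, and $w\asymp w(x)$ on $J$. Taylor's formula gives

$$
0<m(x\pm\varrho)\le m(x)\pm\varrho\,m'(x)+C\varrho^2/w(x).
$$

Hence $|m'(x)|\le C\sqrt{r_k(x)}$, and $m\le Cm(x)$ on $J$. So $J$ contains at least $c\,r_k(x)^{-1/2}-1$ consecutive steps of $R_k$. The image of each step under $h$ has length $\Delta_k$, while $h(J)$ has length at most $2\Delta_{k-1}$. This proves $r_k\ge ct_k^2$.

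For the last estimate, we must avoid losing a large constant at every level. Fix an integer $i\ge1$ and let $j=\lfloor it_k\rfloor$. Since $i\Delta_k\ge j\Delta_{k-1}$, the map $R_k^i\circ R_{k-1}^j$ moves points in the direction of $R_k$. By (8), the $i+j$ steps starting from $x$ stay within $C_iw(x)$ of $x$. Lemma 4 then gives

$$
0\le i\,m(x)-j\,w(x)+C_ie^{-ck}w(x),\qquad\text{so}\qquad r_k\ge t_k-\frac1i-C_ie^{-ck}. \tag{10}
$$

Choose $t_*>0$ such that the bound $r_k\ge ct_k^2$ implies $r_k\ge t_k^{9/4}$ when $t_k\le t_*$. In (10), take $i$ large, and then $k_0$ large, so that $r_k\ge2^{-1/8}t_k$ whenever $t_k>t_*$ and $k\ge k_0$. These choices depend only on $K$.

We now have $r_k\ge2^{-1/8}t_k^{9/4}$ for $k\ge k_0$, and $r_k\ge ct_k^{9/4}$ for $k<k_0$. Multiplying these bounds and using $\Delta_k\le2^{-k/2}$ gives

$$
m_k\ge c\,2^{-k/8}\Delta_k^{9/4}\ge c\,\Delta_k^{5/2}\ge c\,q_{k+1}^{-5/2}.
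$$

Together with $m_{-1}=1$, this proves the last estimate. ∎

### C.3 Conclusion

Fix $k\ge0$ and write $p=p_k$, $q=q_k$, $q'=q_{k+1}$, $R=R_k$, $m=m_k$, $w=m_{k-1}$ and $r=m/w$. We assume that $R=\mathrm{Id}+m$. The other sign follows by the reflection $x\mapsto-x$, which preserves the estimates above.

**Two test functions.** Define

$$
\Psi(x)=\int_0^x\frac{\mathrm dy}{m(y)}+\frac12\ln m(x),\qquad \Lambda(x)=\int_0^x\frac{\mathrm dy}{w(y)}.
$$

By (8), their increments over one period satisfy $P_\Psi\asymp q'$ and $P_\Lambda\asymp q$.

For $t\in[0,1]$, Lemma 5 gives

$$
\frac{m(x+tm(x))}{m(x)}=1+tm'(x)+O(r(x)).
$$

This ratio is bounded above and below by (8), and $m'^2=O(r)$. In $\Psi(Rx)-\Psi(x)$, the integral therefore contributes $1-m'/2+O(r)$ and the logarithm contributes $m'/2+O(r)$. Consequently,

$$
\Psi\circ R-\Psi=1+O(r),\qquad \Lambda\circ R-\Lambda\asymp r. \tag{11}
$$

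**Effect of the noise.** Let $U$ be $\Psi$ or $\Lambda$. We have

$$
\Psi'=\frac{1+m'/2}m,\qquad \Psi''=\frac{m''}{2m}-\frac{(1+m'/2)\,m'}{m^2}.
$$

For both choices of $U$, Lemma 5 and (8) give

$$
w|U'|+w^2|U''|\le Cr^{-3/2}\le C(q'/q)^3.
$$

Apply the chain rule and (9) at level $k-1$. For $0\le j\le q$,

$$
|(U\circ F^j)'|+|(U\circ F^j)''|\le C(q'/q)^3w^{-2}\le Cq^2q'^3,
$$

where we used $cq^{-5/2}\le w\le1$. Now telescope:

$$
U(X_{l+q})-U(F^qX_l)=\sum_{i=1}^q\Big[(U\circ F^{q-i})(X_{l+i})-(U\circ F^{q-i})(FX_{l+i-1})\Big].
$$

By Taylor's formula and the two moment assumptions, each term has expectation $O(\varepsilon^2q^2q'^3)$. Set $\mathcal E=\varepsilon^2q^3q'^3$. Since $U\circ F^q=U\circ R+pP_U$, we obtain

$$
\mathbb E[U(X_{l+q})-U(X_l)]-pP_U=\mathbb E[(U\circ R-U)(X_l)]+O(\mathcal E). \tag{12}
$$

**Averaging.** Set $\nu=q\lambda-p$ and $\bar r=\limsup_L\frac1L\sum_{j<L}\mathbb E\,r(X_{jq})$. The function $U(x)-P_Ux$ is bounded. Averaging (12) over $l=0,q,2q,\dots$ and using (11) gives

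$$
|P_\Psi\nu-1|\le C(\bar r+\mathcal E),\qquad \bar r\le C(q|\nu|+\mathcal E).
$$

Since $\bar r\le C$, the first inequality implies $|\nu|\le C(1+\mathcal E)/q'$. Inserting this into the second, and then returning to the first, yields

$$
|P_\Psi\nu-1|\le C(q/q'+\mathcal E).
$$

The same argument for an orbit without noise gives $|P_\Psi(q\rho-p)-1|\le Cq/q'$. Subtracting and dividing by $qP_\Psi\asymp qq'$, we conclude that

$$
|\lambda-\rho|\le\frac C{qq'}\Big(\frac q{q'}+\varepsilon^2q^3q'^3\Big)=C\Big(\frac1{q'^2}+\varepsilon^2q^2q'^2\Big).\qquad∎
$$
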